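# Which Planar Flights Reveal a Time-Varying Wind? An Exact Observability Criterion and Self-Calibration of Angular Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flying insect senses the directions of its heading, its ground motion and the apparent airflow, but not the wind. Earlier analyses indicate that turning makes the wind locally observable when the wind follows a low-order model. Here the wind is an arbitrary continuous function of time, and the agent flies in a plane with linear drag and continuous thrust. Turning is then not enough: a flight is never observable unless it contains a *crossing*, an instant at which drag is parallel to the course. For calibrated flights that are turning at every crossing, we give a necessary and sufficient condition for global, Lipschitz-stable recovery of ground velocity, with explicit formulas for velocity and wind. For isotropic drag and a smooth nonzero wind that veers more slowly than the agent turns at crossings, the condition says that every leg must begin or end with a turn through upwind. We then let the three sensors be unknown orientation-preserving diffeomorphisms of the circle, and let the motor and drag matrices be unknown. In every bounded, uniformly continuous wind with two non-parallel limit values, the noise-free record of one infinitely long, sufficiently vigorous random flight almost surely determines the whole calibration, up to a unit of speed and two angular offsets. It is the calibration that explains the record with the weakest wind relative to its motor gain.

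## I. Introduction

An animal following an odor plume needs to know where the wind comes from. In flight it feels only the difference between the wind and its own velocity, and its sensors may be distorted by growth or damage. Kennedy's classical solution [2] is to steer until the airflow and the visual motion line up. That identifies the wind axis only while the animal flies along it.

Van Breugel [1] asked when an agent with purely angular sensors can calibrate itself and estimate the wind throughout a flight. He applied the rank test of Hermann and Krener [3] at sample states, with the wind, its rates of change, and a few sensor gains and offsets as unknowns. He found local observability during changes of course and orientation, and suggested that the zigzags of plume-tracking animals partly serve to measure the wind. Later simulations favored frequent, large turns [4]. A numerical Fisher-information analysis in constant wind found that a small turn also suffices if it passes through upwind [5]. On the theoretical side, there is a globally convergent observer for a constant flow, given a bearing and a measured relative velocity [6], and a general local observability test for systems with unknown analytic inputs [7].

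These results do not say which flights determine a wind that obeys no model. Nor do they say whether self-calibration is possible when any discrepancy might be blamed on a gust. This paper addresses both questions for the planar, linear-drag dynamics of [1], with continuous thrust and wind. As there, the agent is called a fly.

1. **Turning is not enough.** If drag is never parallel to the course, a continuum of flights produces the same record (Proposition 1).
2. **There is an exact criterion.** Instants at which drag and course are parallel cut the flight into legs. If the fly is calibrated and is turning at those instants, its flight is globally and stably observable exactly when every leg is *anchored*, a property that can be read from the measurements (Theorem 1).
3. **The criterion selects the upwind zigzag.** For isotropic drag, crosswind casting satisfies it in every continuous wind confined to an open half-plane. In a smooth nonzero wind that the fly out-turns, an upwind turn on every leg is necessary and sufficient (Corollaries 1 and 2).
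4. **Complete self-calibration is possible.** An infinite, noise-free, sufficiently varied record determines nonlinear sensor maps, the motor matrix and the drag matrix, up to a unit and two offsets. The drag requires a least-wind selection rule. Strong random commands supply the variety in any bounded, uniformly continuous wind with two non-parallel limit values (Theorems 2 and 3).

Three ideas have precedents elsewhere. The main estimate is a maximum principle of the kind used for degenerate equations since Fichera [8]. Uniqueness forced by singular points also occurs in shape from shading [9]. The least-wind rule resembles range minimization in blind source separation [10].

## II. System Model

Write $e(x)=(\cos x,\sin x)$, let $R_x$ be rotation by $x$, and put $z^\perp=R_{\pi/2}z$ and $z\times z'=z^\perp\cdot z'$. In world coordinates the fly has heading $\phi$ and ground velocity $v$. The wind is the vector $w$, with direction $\zeta$. The dynamics are

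$$
\dot v=f-C_\phi a,\qquad a=v-w,\qquad f=R_\phi Ku,\qquad C_\phi=R_\phi CR_\phi^T. \tag{1}
$$

Here $u\in\mathbb R^2$ is the thrust command, $K$ is an invertible motor matrix, and $C$ is a symmetric positive definite drag matrix. Mass is absorbed into $K$ and $C$. Diagonal matrices give the translational dynamics of [1]. The drag is *isotropic* if $C=cI$. No torque model is used: the yaw rate $\omega=\dot\phi$ is an input that the estimator is not told.

A *flight* is a solution of (1) with $u,w$ continuous, $\phi,v$ of class $C^1$, and $v,a\neq0$.

### A. Sensor measurements

The airspeed and course angles in the body frame are $\gamma=\arg a-\phi$ and $\psi=\arg v-\phi$. The sensors report

$$
y=\big(H_1(\phi),\,H_2(\gamma),\,H_3(\psi)\big), \tag{2}
$$

where each $H_i$ is an orientation-preserving $C^1$ diffeomorphism of the circle. A positive gain and an offset applied to $\tan\gamma$ or $\tan\psi$, as in [1], define one such map when read as a full angle. A *calibration* is a list $(H_1,H_2,H_3,K,C)$. The *record* of a flight is the pair of signals $(u,y)$.

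## III. Observability with the Wind as an Unknown Input

The vector $C_\phi a$ has body-frame direction $\beta=\chi(\gamma)$, where $\chi(\gamma)=\arg(Ce(\gamma))$. The map $\chi$ is an orientation-preserving diffeomorphism, and $\chi(\gamma+\pi)=\chi(\gamma)+\pi$. Define

$$
\theta=\phi+\psi,\qquad \alpha=\phi+\beta,\qquad \delta=\theta-\alpha,\qquad p=e(\theta),\qquad q=e(\alpha).
$$

Then $v=sp$ and $C_\phi a=\rho q$ with $s,\rho>0$. A calibrated fly knows $p$, $q$ and $f$, but not $s$ or $\rho$. Put

$$
n=\sin\delta=-p\times q,\qquad k=\dot\theta\cos\delta,\qquad g=f\cdot q^\perp,\qquad f_\perp=f\cdot p^\perp .
$$

Projecting $\frac{d}{dt}(sp)=f-\rho q$ onto $q^\perp$ and onto $p^\perp$ gives

$$
Ls:=n\dot s+ks=g, \tag{3}
$$

$$
s\dot\theta=f_\perp+\rho n. \tag{4}
$$

Equation (3) is linear in the ground speed, its coefficients are measured, and the wind has dropped out. The next lemma shows that it captures all the local ambiguity.

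**Lemma 1.** *Take a flight on a compact interval $I$, and let $\sigma\in C^1(I)$. Put $b=q\cdot\frac{d}{dt}(\sigma p)$. For small $|\tau|$,*

$$
\tilde v=(s+\tau\sigma)p,\qquad \tilde f=f+\tau(L\sigma)q^\perp,\qquad \tilde w=w+\tau\big(\sigma p+bC_\phi^{-1}q\big) \tag{5}
$$

*is a flight with the same calibration and the same $\phi,\gamma,\psi$.*

*Proof.* We have $\frac{d}{dt}(\sigma p)=(L\sigma)q^\perp+bq$. Hence $\tilde f-\dot{\tilde v}=(\rho-\tau b)q=C_\phi(\tilde v-\tilde w)$. For small $\tau$, both $s+\tau\sigma$ and $\rho-\tau b$ are positive, so the angles are unchanged. ∎

For two flights on $I$ with the same calibration, define the discrepancy of their records by

$$
d=\sup_I\Big(|\tilde f-f|+|\tilde\phi-\phi|+|\tilde\theta-\theta|+|\dot{\tilde\theta}-\dot\theta|+|\tilde\alpha-\alpha|\Big),
$$

with angles compared on the circle. A flight is *observable* if $d=0$ implies $(\tilde v,\tilde w)=(v,w)$. It is *stably observable* if for every $M$ there is a $\Lambda$ such that

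$$
\sup_I|\tilde v-v|\le\Lambda d\quad\text{for every flight with }|\tilde v|+|\dot{\tilde v}|\le M. \tag{6}
$$

By (1), stable observability implies observability. Both notions are global, since the competing state need not be close to the true one.

A *crossing* is a time at which $n=0$. For isotropic drag and $w\ne0$, this means that the course lies along the wind axis. A *leg* is a maximal interval without crossings. On a leg $J$, the solutions of $L\sigma=0$ are the multiples of

$$
E_J(t)=\exp\Big(-\int^t k/n\Big).
$$

Suppose an end $t_0$ of $J$ is a crossing with $\dot\theta(t_0)\ne0$. Then $k(t_0)\neq0$, so $k/n$ has constant sign in $J$ near $t_0$. Thus $E_J$ has a limit $E_J(t_0)\in[0,\infty]$. We say that $t_0$ *anchors* $J$ if this limit is not zero. A leg is *anchored* if one of its ends anchors it.

**Lemma 2.** *Let $t_0$ be a crossing at an end of $J$, with $\dot\theta(t_0)\neq0$.*

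*(i) A left end anchors $J$ if $kn>0$ near it in $J$. A right end anchors $J$ if $kn<0$ near it in $J$. If $w$ is Lipschitz, these conditions are also necessary.*

*(ii) If $t_0$ anchors $J$, then on $J$, with $1/\infty=0$,*

$$
s(t)=E_J(t)\left[\frac{g(t_0)}{k(t_0)E_J(t_0)}+\int_{t_0}^t\frac{g}{nE_J}\right],\qquad
w=sp-\frac{s\dot\theta-f_\perp}{n}\,C_\phi^{-1}q. \tag{7}
$$

*Proof.* (i) Under the stated signs, $E_J$ increases toward $t_0$. If $w$ is Lipschitz then so is $n$, and $\int|k/n|$ diverges at $t_0$. The opposite signs then give $E_J(t_0)=0$.

(ii) Equation (3) gives $\frac{d}{dt}(s/E_J)=g/(nE_J)$ on $J$, and $s(t_0)=g(t_0)/k(t_0)$. Integrate from a point of $J$, and let that point tend to $t_0$. The formula for $w$ follows from (4). ∎

In particular, a leg whose two ends are crossings with the same nonzero sign of $k$ is always anchored.

## IV. Analysis

We first treat a fly that knows its calibration, and then one that knows none of it. Each case closes with a summary table.

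### A. Calibrated sensorimotor systems

Throughout this subsection, flights are defined on a compact interval $I$.

#### Flights without crossings

**Proposition 1.** *A flight without crossings is not observable. It belongs to a one-parameter family of flights with the same record and different ground speeds. For isotropic drag, their wind directions differ from $\zeta$ wherever $f_\perp\ne0$.*

*Proof.* Apply Lemma 1 with $\sigma=E_I$, so that $\tilde f=f$. On any leg, the choice $\sigma=E_J$ gives

$$
b=\dot E_J\cos\delta-E_J\dot\theta\sin\delta=-E_J\dot\theta/n .
$$

For isotropic drag, $w=sp-\rho q/c$. Using $p\times q=-n$ and (4),

$$
w\times\tilde w=\tau E_J\Big(sp-\frac{\rho}{c}q\Big)\times\Big(p-\frac{\dot\theta}{cn}q\Big)=\frac{\tau E_J}{c}(s\dot\theta-\rho n)=\frac{\tau E_Jf_\perp}{c}. \tag{8}
$$

This proves the last claim. ∎

If the flight is smooth or analytic, so are the false winds, and they approach $w$ in every $C^m$ norm as $\tau\to0$. Assuming a smooth wind therefore does not remove the ambiguity.

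#### Flights with crossings

**Theorem 1.** *Consider a flight in an arbitrary continuous wind, with $\dot\theta\neq0$ at every crossing. The following are equivalent.*

*(a) The flight is stably observable.*

*(b) Every leg is anchored.*

*When they hold, also $|n|\,|\tilde w-w|\le\Lambda d$ on $I$, with the quantifiers of (6). If the drag is isotropic and $f_\perp\not\equiv0$, they are also equivalent to:*

*(c) The wind axis is stable: with the same quantifiers, $|w|\,|\tilde w|\,|\sin(\tilde\zeta-\zeta)|=|w\times\tilde w|\le\Lambda d$ on all of $I$.*

The wind need not be differentiable, and there may be infinitely many crossings.

*Proof. Step 1: a maximum principle.* Assume (b). We show that there is a $\Lambda_0$ with

$$
\sup_I|\sigma|\le\Lambda_0\sup_I|L\sigma|\qquad\text{for all }\sigma\in C^1(I). \tag{9}
$$

Let $\varepsilon=\sup|L\sigma|$, and let $Z$ be the compact set of crossings. Choose $h,k_0>0$ such that $|k|\ge k_0$ within distance $h$ of $Z$. At any time within that distance,

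$$
|\sigma|\le\varepsilon/k_0\quad\text{whenever}\quad (n\dot\sigma)(k\sigma)\ge0. \tag{10}
$$

This applies on $Z$, and at critical points of $\sigma$ within distance $h$ of $Z$.

Consider a leg of length at most $h$ with both ends in $Z$. The maximum of $|\sigma|$ on its closure occurs at an end or at a critical point, so (10) bounds it.

Only finitely many legs remain. Let $J$ be one of them. Reversing time replaces $n$ by $-n$ in $L$, so we may assume that the left end $t_0$ anchors $J$. Fix $t_1\in J$ with $t_1-t_0\le h$. There are two cases.

- Suppose $kn>0$ on $(t_0,t_1]$. The maximum of $|\sigma|$ on $[t_0,t_1]$ occurs at $t_0$, at a critical point, or at $t_1$ with $\sigma\dot\sigma\ge0$. In each case (10) applies.
- Suppose $kn<0$ on $(t_0,t_1]$. Since $E_J(t_0)\neq0$, the integral $\int_{t_0}^{t_1}|k/n|$ is finite. Hence $1/|n|$ is integrable there. Apply Gronwall's inequality to $|\dot\sigma|\le(\varepsilon+|k||\sigma|)/|n|$, starting from $|\sigma(t_0)|\le\varepsilon/k_0$.

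In both cases $\sigma=O(\varepsilon)$ on $[t_0,t_1]$. Gronwall's inequality extends this to $[t_0,t_2]$ for any fixed $t_2\in J$. If the right end $t_3$ belongs to $J$, take $t_2=t_3$. Otherwise $t_3\in Z$, and we take $t_2$ within $h$ of it. The maximum on $[t_2,t_3]$ then occurs at $t_2$, at $t_3$, or at a critical point, and is again $O(\varepsilon)$. This proves (9).

*Step 2: sufficiency.* Take a competitor as in (6). Since $|\tilde v|\le M$ and $|\tilde w|=O(1+d)$, all the estimates are immediate for $d>1$. Let $d\le1$ and $\sigma=\tilde s-s$. Equation (3) for the two flights gives

$$
L\sigma=(n-\tilde n)\dot{\tilde s}+(k-\tilde k)\tilde s+\tilde g-g=O(d).
$$

By (9), $\sigma=O(d)$, and (a) follows.

Equation (4) now gives $\tilde\rho\tilde n-\rho n=O(d)$. Because $\tilde\rho\le|\tilde f|+M$, it follows that $n(\tilde\rho-\rho)=O(d)$. Also

$$
\tilde w-w=-(\tilde\rho-\rho)C_\phi^{-1}q+O(d),
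$$

so $n(\tilde w-w)=O(d)$. For isotropic drag, $w\times q=-sn$. Therefore $w\times\tilde w=sn(\tilde\rho-\rho)/c+O(d)=O(d)$, which is (c).

*Step 3: necessity.* Let $J$ be a leg that is not anchored. Then $E_J$ tends to zero at each end that is a crossing. For $\eta>0$ define the $C^1$ function

$$
\Psi(x)=\begin{cases}0,&x\le\eta,\\ (x-\eta)^2/(4\eta),&\eta\le x\le3\eta,\\ x-2\eta,&x\ge3\eta.\end{cases}
$$

It satisfies $|\Psi(x)-x\Psi'(x)|\le2\eta$. Let $\sigma=\Psi(E_J)$ on $J$ and $\sigma=0$ elsewhere. Then $\sigma\in C^1(I)$, and on $J$

$$
L\sigma=k\big(\Psi(E_J)-E_J\Psi'(E_J)\big).
$$

For small $\tau>0$, Lemma 1 gives a competitor with $d\le2\tau\eta\sup|k|$. It obeys the bound in (6) with $M=1+\sup(|v|+|\dot v|)$.

Fix $t\in J$. For small $\eta$ we have $\sigma=E_J-2\eta$ near $t$, so $|\tilde v(t)-v(t)|=\tau(E_J(t)-2\eta)$. Letting $\eta\to0$ contradicts (a).

For isotropic drag, the calculation in (8) gives $w\times\tilde w=\tau(E_Jf_\perp/c+O(\eta))$ at $t$. This contradicts (c) if $f_\perp(t)\ne0$. Such a $t\in J$ exists. Either $J=I$ and we use $f_\perp\not\equiv0$, or $J$ ends at a crossing, where $f_\perp=s\dot\theta\neq0$. ∎

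#### Casting and zigzagging

For isotropic drag,

$$
n=\frac{p\times w}{|a|}=\frac{|w|}{|a|}\sin(\zeta-\theta). \tag{11}
$$

Fix a direction $\zeta_0$. A *casting flight* is a finite sequence of at least two crosswind runs, alternately on the courses $\zeta_0+\pi/2$ and $\zeta_0+3\pi/2$. Consecutive runs are joined by turns through $\zeta_0+\pi$, with $\dot\theta\ne0$ inside each turn. Runs may have zero duration.

**Corollary 1.** *With isotropic drag, a casting flight is stably observable in every continuous wind with $w\cdot e(\zeta_0)>0$.*

*Proof.* We have $0<\theta-\zeta<2\pi$. By (11), crossings occur exactly when $\theta-\zeta=\pi$. They lie inside turns, and there $\cos\delta=1$ and $k=\dot\theta\neq0$. Also by (11), $n$ has the sign of the turn's $\dot\theta$ at the end of each turn, and the opposite sign at its start. So every turn contains a crossing.

A leg with both ends in one turn has the same sign of $k$ at both ends, and is anchored. Any other leg contains a run and has an end in an adjacent turn. That end satisfies the sign condition of Lemma 2(i). Theorem 1 applies. ∎

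Call a crossing *upwind* if $a\cdot w<0$, and *downwind* if $a\cdot w>0$.

**Corollary 2.** *Let the drag be isotropic and the wind $C^1$. Suppose that $w\neq0$ and $|\dot\theta|>|\dot\zeta|$ at every crossing. The flight is stably observable if and only if every leg begins or ends with an upwind crossing.*

*Proof.* At a crossing $t_0$, the vectors $p,a,w$ are collinear. Equation (11) gives $\dot n=(p\cdot w)(\dot\zeta-\dot\theta)/|a|$, while $k=\dot\theta\,(p\cdot a)/|a|$. Hence

$$
\kappa:=\frac{k}{\dot n}=-\frac{a\cdot w}{|w|^2}\,\frac{\dot\theta}{\dot\theta-\dot\zeta}. \tag{12}
$$

The last factor is positive. Near $t_0$, the product $kn$ has the sign of $\kappa(t-t_0)$. By Lemma 2(i), an upwind crossing anchors each adjacent leg and a downwind crossing anchors none. Apply Theorem 1. ∎

In this setting $\kappa$ also governs uniqueness from noise-free data. Since $k/n=(\kappa+o(1))/(t-t_0)$,

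$$
E_J=|t-t_0|^{-\kappa+o(1)},\qquad |\dot E_J|=|t-t_0|^{-\kappa-1+o(1)}.
$$

If $\kappa>-1$ at one end of $J$, no nonzero multiple of $E_J$ is $C^1$ up to that end. The record then determines the flight on $J$. If $\kappa<-1$ at every end that is a crossing, $E_J$ extends by zero to a $C^1$ function. Lemma 1 then gives different flights with identical records. When the true wind is steady, $\kappa=1-v\cdot w/|w|^2$, so $\kappa<-1$ means crossing downwind at more than twice the wind speed.

**Table I.** Calibrated flights. The last three rows assume isotropic drag.

| Flight | Wind | Result |
|---|---|---|
| No crossing | Continuous | Not observable |
| Turning at every crossing | Continuous | Stable exactly when all legs are anchored |
| Casting | Continuous, in an open half-plane | Stable |
| Every leg has an upwind end | As in Corollary 2 | Stable |
| Some leg has no upwind end | As in Corollary 2 | Not stable |

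### B. Uncalibrated sensorimotor systems

Now the whole calibration is unknown, though constant in time. Flights are defined on $[0,\infty)$, with $u$, $\omega$ and $w$ bounded. We allow instants at which $v=0$ or $a=0$. The affected sensor then reports that it has no signal, and such an instant is neither a crossing nor part of a leg.

An *explanation* of a record is any calibration, together with a flight in a bounded continuous wind, that produces this record. Three conventions can never be recovered: the unit of speed, the zero of the compass, and the zero of the body frame. Indeed, for $\lambda>0$ and $Q=\lambda R_{\phi_0+\psi_0}$, the substitution

$$
(\phi,\gamma,\psi,v,w,K,C)\mapsto(\phi+\phi_0,\ \gamma+\psi_0,\ \psi+\psi_0,\ Qv,\ Qw,\ \lambda R_{\psi_0}K,\ R_{\psi_0}CR_{\psi_0}^T) \tag{13}
$$

preserves (1). It preserves the record if the $H_i$ are shifted accordingly. It does not change the wind direction relative to the course. Nor does it change the *wind cost*

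$$
\limsup_{t\to\infty}|w(t)|\Big/\sqrt{|\det K|}.
$$

#### Calibrating the sensors, motor system and drag

Let $\Omega$ be the set of limit points of $(w,v,\phi,u,\omega)$ as $t\to\infty$. We use two excitation conditions.

- **(E1)** There are linearly independent vectors $W_1,W_2$, a number $s_0>0$, and a neighborhood $\mathcal U$ of $0\in\mathbb R^3$, such that $\Omega$ contains $\{W_i\}\times\{|v|\le s_0\}\times S^1\times\mathcal U$ for $i=1,2$.
- **(E2)** There are a vector $W_*$ with $|W_*|=\limsup|w|$, a heading $\phi_*$, and a triangle $v_1v_2v_3$ with $W_*$ in its interior, such that each $(W_*,v_i,\phi_*)$ is a limit of $(w,v,\phi)$ along times that tend to infinity and lie in anchored legs.

**Theorem 2.** *Suppose a flight satisfies (E1).*

*(a) After a change of conventions (13), every explanation of its record has*

$$
\tilde H_1=H_1,\qquad \tilde H_3=H_3,\qquad \tilde H_2\circ\tilde\chi^{-1}=H_2\circ\chi^{-1},\qquad \tilde K=K,
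$$

*and has $\tilde v=v$ on every anchored leg.*

*(b) Every symmetric positive definite $\tilde C$ occurs in some explanation.*

*(c) If (E2) also holds, the true explanation has the least wind cost. After a change of conventions, every explanation of least cost has the entire true calibration, and has $\tilde w=w$ on every anchored leg.*

*Proof.* Take any explanation. Equal readings mean that $\tilde\phi=S_1(\phi)$, $\tilde\beta=S_2(\beta)$ and $\tilde\psi=S_3(\psi)$, where

$$
S_1=\tilde H_1^{-1}H_1,\qquad S_2=\tilde\chi\tilde H_2^{-1}H_2\chi^{-1},\qquad S_3=\tilde H_3^{-1}H_3 .
$$

*Step 1: a sign rule that holds in every wind.* Since $u$ and $\tilde w$ are bounded and $\tilde C$ is positive definite, (1) shows that $\tilde v$ and $\tilde\rho$ are bounded. Multiply the explanation's equation (4) by $\dot{\tilde\theta}$ and use $\tilde s>0$. This gives

$$
\dot{\tilde\theta}\,\tilde f_\perp\ge-\tilde\rho\,|\tilde n|\,|\dot{\tilde\theta}| .
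$$

Here $\tilde n=\sin(S_3\psi-S_2\beta)$. By the true equation (4),

$$
\begin{aligned}
\dot{\tilde\theta}&=\ell_1:=\big(S_1'(\phi)-S_3'(\psi)\big)\omega+\frac{S_3'(\psi)}{s}\big(e(\psi)\times Ku+\rho\sin(\psi-\beta)\big),\\
\tilde f_\perp&=\ell_2:=e(S_3\psi)\times\tilde Ku .
\end{aligned}
$$

These are continuous functions of $(w,v,\phi,u,\omega)$ wherever $v,a\ne0$. So $\ell_1\ell_2\ge0$ at every such point of $\Omega$ with $S_2\beta=S_3\psi$.

*Step 2: consequences of the rule.* Shrink $s_0$ below $|W_1|$ and $|W_2|$. Any pair $(\psi,\beta)$ is realized with wind $W_i$ and any speed $0<s\le s_0$. To see this, put $\gamma=\chi^{-1}\beta$, let $r$ be the positive root of $|se(\psi)-re(\gamma)|=|W_i|$, and take

$$
\phi=\arg W_i-\arg\big(se(\psi)-re(\gamma)\big),\qquad v=se(\phi+\psi). \tag{14}
$$

Fix such a state with $\beta=S_2^{-1}S_3\psi$. By (E1), $\ell_1\ell_2\ge0$ for all $(u,\omega)\in\mathcal U$. The function $\ell_2$ is linear and nonzero, so it changes sign across its kernel. The affine function $\ell_1$ must therefore vanish on that kernel. Since $\ell_1\not\equiv0$, it is a positive multiple of $\ell_2$. Put $A=\tilde KK^{-1}$ and compare coefficients. For some $\mu>0$,

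$$
\sin(\psi-\beta)=0,\qquad S_1'(\phi)=S_3'(\psi),\qquad e(\psi)\times z=\mu\,e(S_3\psi)\times Az\quad\text{for all }z. \tag{15}
$$

Taking $z=e(\psi)$ shows that $e(S_3\psi)=\nu Ae(\psi)$ for a real $\nu$. The last identity in (15) then gives $\mu\nu\det A=1$. Differentiating the direction of $Ae(\psi)$ gives

$$
S_3'(\psi)=\det A\,/\,|Ae(\psi)|^2 .
$$

Since $S_3$ preserves orientation, $\det A>0$. Hence $\nu>0$ and $S_3(\psi)=\arg Ae(\psi)$.

*Step 3: two wind axes make $A$ a similarity.* Let $s\to0$ in (14). Then $\phi\to\arg W_i-\gamma-\pi$. By (15), $\psi\equiv\beta \pmod\pi$, and $S_3'$ is $\pi$-periodic. Therefore

$$
G(\gamma):=S_3'(\chi(\gamma))=S_1'(\arg W_i-\gamma-\pi)\qquad\text{for all }\gamma\text{ and }i=1,2 .
$$

So $G$ is invariant under the shift $\arg W_1-\arg W_2$, which is not a multiple of $\pi$. If $|Ae(\psi)|$ were not constant, $G$ would attain its maximum at exactly two antipodal points, a contradiction. Hence $A=\lambda R_{\psi_0}$ and $S_1'=S_3'=1$. After a change of conventions, $S_1=S_3=\mathrm{id}$ and $\tilde K=K$.

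*Step 4: the direction of drag.* By the first identity in (15) and continuity, $S_2$ is either the identity or the shift by $\pi$. In the second case $\tilde n=-n$, and the explanation's equation (4) reads

$$
\tilde s\dot\theta=f_\perp-\tilde\rho n .
$$

By (E1), there is a time with $n>0$ and $-\rho n<f_\perp<0$. At that time the true equation (4) gives $\dot\theta>0$. The left side above is positive and the right side is negative, which is impossible. So $S_2=\mathrm{id}$.

The two flights now share $\theta$, $\alpha$ and $f$. By (7), $\tilde v=v$ on anchored legs. This proves (a).

*Step 5: the drag matrix.* Given any $\tilde C$, keep $v$, $\phi$, $K$, $H_1$ and $H_3$. Set $\tilde H_2=H_2\chi^{-1}\tilde\chi$ and

$$
\tilde w=w+\big(I-\tilde C_\phi^{-1}C_\phi\big)a. \tag{16}
$$

Then $\tilde C_\phi(v-\tilde w)=C_\phi a$, so this is an explanation. That proves (b).

Conversely, take any explanation, normalized as in (a). On an anchored leg it has the true velocity and thrust, hence the true drag force. So (16) holds there. Put $B=I-\tilde C_{\phi_*}^{-1}C_{\phi_*}$ and $a_i=v_i-W_*$. By (E2), there are weights $m_i>0$ with $\sum m_i=1$ and $\sum m_ia_i=0$. Passing to the limits in (E2),

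$$
\limsup|\tilde w|^2\ \ge\ \sum_i m_i|W_*+Ba_i|^2\ =\ |W_*|^2+\sum_i m_i|Ba_i|^2 .
$$

Thus the true explanation has least cost. The $a_i$ span the plane, so equal cost forces $B=0$. Then $\tilde C=C$ and $\tilde H_2=H_2$, and (16) gives $\tilde w=w$ on anchored legs. ∎

For isotropic $C$ and $\tilde C$, the construction (16) leaves all three sensor maps unchanged. Some selection rule is therefore needed to identify the drag, even with perfect sensors.

#### Obtaining the excitation without a calibration

An uncalibrated fly cannot aim for the states listed in (E1) and (E2). Random commands reach them anyway.

**Theorem 3.** *Let $w$ be fixed in advance, bounded and uniformly continuous on $[0,\infty)$, with two linearly independent limit values as $t\to\infty$. There is a $U_0$, depending only on $K$, $C$ and $w$, with the following property. If $(u,\omega)$ is a Brownian motion reflected in the cube $[-U,U]^3$ with $U\ge U_0$, then (E1) and (E2) hold almost surely.*

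*Proof. Constants.* Let $\bar W=\sup|w|$, and let $W_*\ne0$ be a limit value of largest norm. Choose $V$ with $V\lambda_{\min}(C)>\|C\|\bar W$. In particular $V>|W_*|$. The trigonometric polynomial

$$
N(x)=e(x)\times C\big(Ve(x)-W_*\big)
$$

has mean zero, because $C$ is symmetric. Its first harmonic is nonzero. So there are angles $x_\pm$ with $\pm N(x_\pm)>0$.

By uniform continuity, choose $h>0$ so that these two signs persist, with a fixed margin, when $W_*$ is replaced by $w(t)$, provided $|t-t'|\le h$ and $w(t')$ is close enough to $W_*$. Set

$$
U_0=\|K^{-1}\|\big(2\pi V/h+\|C\|(V+\bar W)\big).
$$

*Every planned maneuver recurs.* Fix a limit value $W$ and times $t_j$ with $w(t_j)\to W$ and $t_{j+1}-t_j\to\infty$. Fix a heading $\phi_*$. Let the reference velocity $v_r$ be either a constant of norm at most $V$, or the loop

$$
v_r(t)=Ve\big(x+2\pi(t-t_j)/h\big).
$$

On the window $[t_j-T,t_j+h]$, let $\phi_r$ move from the current heading to $\phi_*$ by time $t_j-h$, along a fixed smooth profile, and then stay constant. Consider the planned input

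$$
\omega=\dot\phi_r,\qquad Ku=R_{\phi_r}^T\big[\dot v_r+C_{\phi_r}(v_r-w)\big].
$$

It lies in the cube when $T$ is large. Under it, $\frac{d}{dt}(v-v_r)=-C_\phi(v-v_r)$. Bounded inputs keep $v$ in a fixed ball. So for large $T$, the pair $(v,\dot v)$ is as close as desired to $(v_r,\dot v_r)$ on $|t-t_j|\le h$.

As $j$ and the initial heading vary, the planned inputs form a bounded equicontinuous family. Reflected Brownian motion is the image of Brownian motion under a 1-Lipschitz folding map that fixes the cube, and Wiener measure has full support. Fix $\eta>0$. By compactness, the following event has conditional probability bounded below, independently of $j$ and of the past before the window: the random input stays within $\eta$ of the plan throughout the window, except for its first $\eta$ units of time.

Lévy's conditional Borel–Cantelli lemma [11] states that adapted events occur infinitely often, almost surely, when their conditional probabilities have infinite sum. Combine it with continuous dependence in (1). Almost surely, the flight reproduces the plan to any prescribed accuracy for infinitely many j.

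*Condition (E1).* Take $W=W_i$, a constant $v_r$, and any $\phi_*$. End the plan at $t_j$, and in a short final interval move the input linearly to any chosen point of the cube. This changes $v$ and $\phi$ arbitrarily little, and the preceding argument still applies. Use a countable dense set of targets. Since $\Omega$ is closed, (E1) holds almost surely.

*Condition (E2).* Take $W=W_*$, $\phi_*=0$, and a loop with $N(x)\ne0$. Along the reference loop, $\dot\theta=2\pi/h$ and

$$
\rho\cos\delta=p\cdot C(Vp-w)\ge V\lambda_{\min}(C)-\|C\|\bar W>0 .
$$

Also $\rho n=-p\times C(Vp-w)$, and the loop passes through both $x_+$ and $x_-$ on each side of $t_j$. So in every sufficiently accurate reproduction with $j$ large:

- $k>0$ on $|t-t_j|\le h$;
- $n(t_j)\neq0$;
- $n$ vanishes in that interval both before and after $t_j$.

By Lemma 2(i), $t_j$ lies in an anchored leg. Finally, $N$ has finitely many zeros and $|W_*|<V$. We can therefore choose three admissible angles $x$ whose points $Ve(x)$ form a triangle with $W_*$ in its interior. ∎

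**Table II.** Uncalibrated flights. All conclusions are up to the conventions (13).

| Quantity | Sufficient conditions |
|---|---|
| Compass map, visual map, motor matrix, direction of drag | (E1) |
| Ground velocity | (E1), on anchored legs |
| Drag matrix and airflow sensor map | (E1), (E2) and least wind cost |
| Wind vector | The same, on anchored legs |

## V. Discussion

Within this model, the hypothesis of [1] that zigzags aid wind estimation holds in a specific form. What matters is where the turn occurs. For isotropic drag and a smooth wind that the fly out-turns, a turn through upwind anchors the legs on both sides, and a turn through downwind anchors neither. This agrees with the numerical observation in [5] that small upwind turns are informative. It also suggests an experimental prediction: an animal that casts in order to measure an unsteady wind should join its crosswind runs by turning through upwind.

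Proposition 1 does not contradict the rank computations in [1]. Those allow only finitely many wind unknowns, and the rank test allows instantaneous changes of thrust. If thrust jumps while the wind stays continuous, (4) gives $s$ as the ratio of the jumps in $f_\perp$ and $\dot\theta$. Such an inference relies on the thrust changing faster than the wind can. Anchoring needs no such prior knowledge.

The analysis also supplies an estimator, which [1] found difficult to obtain by Kalman filtering. After a crossing that anchors the following leg, (7) is causal and needs no initial guess. For noisy records of an anchored flight, one can minimize the largest residual of (3) subject to bounds on $s$ and $\dot s$ that the true speed satisfies. This is a convex problem, and (9) bounds the error of any near-minimizer in proportion to its residual and the measurement error.

In three dimensions, if both directions $p$ and $q$ are measured, the force balance gives the additional equation $s\,\dot p\cdot(p\times q)=f\cdot(p\times q)$, with the spatial cross product. Any turn out of the plane spanned by $p$ and $q$ then determines the speed at once. Vertical maneuvers could thus take the place of crossings.

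Several limits remain. Theorem 1 does not classify flights with a crossing at which $\dot\theta=0$, such as a straight upwind surge, and its error norm includes the course rate. Theorems 2 and 3 concern identifiability from an infinite, noise-free record with a constant calibration. They give no convergence rate. How quickly a fly can track a drifting calibration is still open.
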